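# CLOSED SUMS OF GAUSSIAN SPACES AND OPTIMAL PROGRAMS UNDER NON-NESTED INFORMATION

Claude

*Autonomous unpublished manuscript*

Evstigneev's existence theorem for nonconvex multistage stochastic optimization is extended to information that need not increase with time. The cost has compact level sets and an integrable lower bound, and each decision depends on an arbitrary finite set of signals. Any finitely many signals must have a density with respect to a Gaussian law under which their closed linear spans have a direct and closed sum. Their joint law may be singular with respect to the product of its marginals. For finitely many Gaussian observation spaces generating a distributive lattice, all feasible problems with such costs have solutions exactly when all sums of these spaces are closed. The proof rests on a conditional independence theorem on a Loeb space.

**1.1.** Fix $n\le\infty$, a Polish space $X$, a probability space $(\Omega,\mathcal F,P)$ and $n$ σ-algebras $\mathcal F_1,\mathcal F_2,\ldots\subset\mathcal F$. No inclusions among them are assumed. A *program* is a sequence $\xi=(\xi_t)$ of $X$-valued functions, $\xi_t$ being $\mathcal F_t$-measurable. Given $\varphi:X^n\times\Omega\to(-\infty,+\infty]$, we study the problem

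(I) Find an *optimal* program, that is, one with the least value of $\Phi(\xi)=E\varphi(\xi(\omega),\omega)$.

For $\mathcal F_1\subset\dots\subset\mathcal F_n$, Evstigneev [4] proved existence under assumptions (A) and (B) below, extending work of Rockafellar and Wets on convex costs. Later papers [12], [13] relax the assumptions on the cost in Euclidean spaces, but keep the inclusions.

Without the inclusions, (I) is a static team problem. The principal existence theorems for nonconvex teams are those of Gupta, Yüksel, Başar and Langbort [6], Saldi [15] and Yüksel [19]; see the survey [17]. Like Milgrom and Weber [11], they use a density of the observations with respect to a product measure. Saldi [16] allows, in addition, one signal seen by everybody. These hypotheses already fail when two agents observe two correlated Brownian motions.

We prove existence for a class of information structures which contains the nested ones, those with a product density, and singular ones such as correlated Brownian observations shared in an arbitrary pattern. In the distributive Gaussian case our condition is also necessary. Only the existence assertion of [4] is generalized. Its pointwise Bellman recursion depends on the inclusions, and no analogue is claimed.

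**1.2.** Closed subspaces $Y_1,\dots,Y_m$ of a Hilbert space are called *separated* if, for some constant $\lambda$,
$$\|y_1\|+\dots+\|y_m\|\le\lambda\|y_1+\dots+y_m\|\qquad(y_j\in Y_j).$$
By the open mapping theorem, this means that their sum is direct and closed. Zero subspaces are allowed. A *Gaussian space* is a separable closed subspace of $L^2$ consisting of centered Gaussian variables.

A *signal* is a finite or countable family of real random variables. For signals $\eta_1,\eta_2,\dots$ we write $\eta_J=(\eta_j)_{j\in J}$. A finite or infinite sequence of signals is *admissible* if there are centered, jointly Gaussian signals $\gamma_1,\gamma_2,\dots$ such that, for every finite $J$:

(i) the Gaussian spaces $Y_j$ spanned by the $\gamma_j$, $j\in J$, are separated;

(ii) the law of $\eta_J$ is absolutely continuous with respect to that of $\gamma_J$.

ASSUMPTIONS. (A) The function $\varphi$ is jointly measurable, $\varphi\ge q(\omega)$ with $E|q|<\infty$, and the sets $\{x:\varphi(x,\omega)\le c\}$, $c\in\mathbb R$, are compact in the product topology.

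(B) Some program has finite cost.

(C) On $\Omega\times[0,1]$, with the product of $P$ and Lebesgue measure, there is an admissible sequence of signals such that, up to null sets,
$$\mathcal F_t\subset\sigma(\eta_{I_t})\subset\mathcal F_t\times\mathcal B_{[0,1]}$$
for some finite sets $I_t$.

The basic instance of (C) is $\mathcal F_t=\sigma(\eta_{I_t})$ with signals defined on $\Omega$. Nothing is required of the way the sets $I_t$ overlap.

THEOREM 1. *Under assumptions (A), (B), (C), problem (I) has an optimal program.*

THEOREM 2. *Let $n<\infty$ and $\mathcal F_t=\sigma(L_t)$, where $L_1,\dots,L_n$ are closed subspaces of a Gaussian space. Each of the following statements implies the next.*

*(a) An optimal program exists for all $X$ and $\varphi$ satisfying (A), (B).*

*(b) An optimal program exists whenever $X$ is the circle and $\varphi$ is bounded, measurable in $\omega$ and continuous in $x$.*

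*(c) The sum $\sum_{t\in T}L_t$ is closed for every $T\subset\{1,\dots,n\}$.*

*If the $L_t$ generate a distributive lattice under intersection and algebraic sum, the three statements are equivalent.*

Two chains in a modular lattice generate a distributive lattice [2, Ch. III]. Hence Theorem 2 gives a complete answer for two controllers, each with an arbitrary finite increasing family of Gaussian observation spaces.

**1.3.** Here are some cases covered by the theorems.

*Nested σ-algebras.* Take a minimizing sequence $\xi^k$ and encode $(\xi_t^k)_{k\ge1}$ by a real variable $\zeta_t$. Replacing $\mathcal F_t$ by $\sigma(\zeta_1,\dots,\zeta_t)$ leaves the infimum unchanged. Let $F_t$ be the conditional distribution function of $\zeta_t$ given its predecessors, and let $u_t$ be independent uniform variables on the factor $[0,1]$. The variables
$$v_t=(1-u_t)F_t(\zeta_t-)+u_tF_t(\zeta_t)$$
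are independent and uniform, and $\zeta_t=F_t^{-1}(v_t)$ a.s. [14]. So (C) holds with $\eta_t=v_t$ and $I_t=\{1,\dots,t\}$. Thus Theorem 1 contains the existence theorem of [4].

*Product densities.* Suppose finitely many observations with values in Borel spaces have a density with respect to the product of their marginals. Transforming each one separately in the same way gives admissible signals.

*Correlated noise.* Let $Z_s=\int_0^sb_v\,dv+W_s$, where $W$ is a vector Brownian motion with nonsingular covariance and $b$ is progressively measurable with locally square integrable paths. On bounded intervals the law of $Z$ is absolutely continuous with respect to that of $W$ [10, Ch. 7]. Divide time into bounded intervals, and let a signal consist of all increments of one coordinate of $Z$ within one interval. The Itô isometry gives (i). So each of countably many decisions may use any finite collection of these pieces, with arbitrary delays, sharing and forgetting. If the covariance is not diagonal, the quadratic covariation shows that the joint law is singular with respect to the product of the marginals.

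*The threshold.* Let two agents observe Brownian motions on $[0,1]$ with deterministic instantaneous correlation $\rho(s)\in[0,1)$. The variance of $\int f\,dW^1+\int g\,dW^2$ is $\int(f^2+2\rho fg+g^2)\,ds$. Therefore (a) holds if and only if $\operatorname{ess\,sup}\rho<1$.

**2.1.** The aim of this section is Theorem 3, which describes the dependence among limits of functions of Gaussian signals. Its model is the total independence theorem of Elek and Szegedy [3] for independent coordinates, whose ideas go back to Hoover [7]. The new point is that the coordinates may be correlated and infinite-dimensional.

Let $\Omega_0$ be a product of uncountably many standard Gaussian lines, and let $H$ be the closed span of the coordinates. For a closed subspace $K\subset H$, let $\sigma(K)$ be the σ-algebra it generates. Apart from orthogonal complements in $H$, all subspaces below are separable, so there is always room for a further subspace orthogonal to those in use. The letter $D$ is reserved for finite-dimensional subspaces. All σ-algebras are completed by null sets, and $\|\cdot\|$ is the $L^2$ norm.

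Given $D$, a random variable can be written as $F(s,\omega')$, where $s$ is the standard Gaussian vector of $D$ and $\omega'$ generates $\sigma(D^\perp)$. The operator $M_D=E(\cdot\mid\sigma(D^\perp))$ integrates out $s$. We call $F$ *$\lambda$-Lipschitz along $D$* if it has a version which is $\lambda$-Lipschitz in $s$.

Take a nonstandard extension in which every finitely satisfiable family of at most $\operatorname{card}H$ internal conditions is satisfiable (saturation). Let $\tilde\Omega$ be the Loeb space of ${}^*\Omega_0$. Subspaces are always standard, and we omit stars on standard objects. Let $\mathcal N(K)$ be the σ-algebra on $\tilde\Omega$ generated by the internal algebra ${}^*\sigma(K)$. We use the following facts [1, Ch. 3].

A function bounded by 1 is $\mathcal N(K)$-measurable if and only if it is a.s. the standard part ${}^\circ F$ of an internal $\sigma(K)$-measurable function $F$ bounded by 1, called a *lifting*. Also $E\,{}^\circ F={}^\circ(EF)$. Consequently ${}^\circ(M_DF)=E({}^\circ F\mid\mathcal N(D^\perp))$, and we denote the latter conditional expectation by $M_D$ too.

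The map $\Gamma\mapsto{}^*\Gamma$ embeds the measure algebra of $\Omega_0$ in that of $\tilde\Omega$. We use it to regard variables on $\Omega_0$ as variables on $\tilde\Omega$. Let $\mathcal G(K)$ be the image of $\sigma(K)$, and put
$$\mathcal G=\mathcal G(H),\qquad \mathcal A(K)=\bigcap_{D\perp K}\mathcal N(D^\perp),\qquad \mathcal C(K)=\mathcal G\vee\mathcal A(K).$$
These families increase with $K$, and $\mathcal G(K)\subset\mathcal N(K)\subset\mathcal A(K)$. Let $A_K$ and $C_K$ be the conditional expectations given $\mathcal A(K)$ and $\mathcal C(K)$. Then $A_K$ is the strong limit of the decreasing net of projections $M_D$, $D\perp K$. Since $\mathcal N(D^\perp)$ is independent of $\mathcal G(D)$,
$$\mathcal A(K)\ \text{is independent of}\ \mathcal G(K^\perp).\tag{1}$$

For an operator $T$, the notation $T:\mathcal M\to\mathcal L$ means that $T$ maps $L^2(\mathcal M)$ into $L^2(\mathcal L)$. By (1), $C_Kf=\sum_\alpha\phi_\alpha A_K(\phi_\alpha f)$ for any orthonormal basis $(\phi_\alpha)$ of $L^2(\mathcal G(K^\perp))$ consisting of bounded functions. Hence, if $\mathcal M$ and $\mathcal L$ contain $\mathcal G$,
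$$A_K:\mathcal M\to\mathcal L\quad\text{implies}\quad C_K:\mathcal M\to\mathcal L.\tag{2}$$

**2.2.** We next establish two properties of $\mathcal C(\cdot)$, Lemmas 2 and 3. The first rests on the principle that a function smoothed by noise has few influential coordinates, which is used for non-interactive simulation in [5].

LEMMA 1. *Let $B$ be a subspace, $f\in L^2(\tilde\Omega)$ and $\lambda<\infty$. Suppose that, for each $D\perp B$, $f$ is an $L^2$ limit of standard parts of internal functions bounded by 1 and $\lambda$-Lipschitz along $D$. Then $f$ is $\mathcal C(B)$-measurable.*

PROOF. Let $D_1,\dots,D_p$ be orthogonal to $B$ and to each other. If $F$ is $\lambda$-Lipschitz along their sum, the Gaussian Poincaré inequality gives
$$\sum_i\|F-M_{D_i}F\|^2\le\sum_iE|\nabla_{D_i}F|^2\le\lambda^2.$$
Hence $\sum_i\|f-M_{D_i}f\|^2\le\lambda^2$. Given $\varepsilon>0$, choose such subspaces successively with $\|f-M_{D_i}f\|>\varepsilon$ for as long as possible. The process stops, and the sum $D$ of the chosen subspaces satisfies $\|f-A_{B\oplus D}f\|\le\varepsilon$.

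Partition $D$ into finitely many cells, one of small Gaussian measure and the others of small diameter. Freezing $s$ at one point of each cell approximates in $L^2$, uniformly, all functions bounded by 1 and $\lambda$-Lipschitz along $D$. So $f$ is a limit of finite sums of products $\phi g$ of bounded functions, with $\phi$ measurable for $\mathcal G(D)$ and $g$ for $\mathcal N(D^\perp)$. For such a product,
$$A_{B\oplus D}(\phi g)=\phi A_{B\oplus D}M_Dg=\phi A_Bg.$$
Thus $A_{B\oplus D}f$ is $\mathcal C(B)$-measurable. Let $\varepsilon\to0$. ∎

LEMMA 2. *If $B,Y_1,Y_2$ are separated, then $C_{B+Y_1}:\mathcal C(B+Y_2)\to\mathcal C(B)$.*

PROOF. By (2), it is enough to prove that $f=A_{B+Y_1}(\phi g)$ is $\mathcal C(B)$-measurable when $g$ is $\mathcal A(B+Y_2)$-measurable, $|g|\le1$, and $\phi$ is $\cos h$ or $\sin h$ with $h\in H$.

For $v\perp B$, let $Rv\in B+Y_1+Y_2$ represent the functional equal to $\langle v,\cdot\rangle$ on $Y_1$ and to zero on $B+Y_2$. By separation, $R$ is a bounded operator. We have $Rv\perp B+Y_2$ and $v-Rv\perp B+Y_1$.

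Fix $D\perp B$, and take a $\sigma((RD)^\perp)$-measurable lifting $G$ of $g$. Then $f$ is the limit of the standard parts of $F=M_{D_1}(\phi G)$, where $D_1\perp B+Y_1$ increases and contains $(1-R)D$. Write everything as a function of $s\in D_1+RD$, suppressing the other variables. Let $\pi$ be the projection on $D_1$ and $\nu$ the standard Gaussian measure on $D_1$. For $v\in D$ and $v'=Rv$,
$$F(s+v)=F(s+v')=\int(\phi G)\big(s-\pi s+(w-\pi v')+v'\big)\,\nu(dw).$$
Deleting the last summand $v'$ leaves $G$ unchanged and changes $\phi$ by at most $\|h\|\|v'\|$. Deleting $\pi v'$ then changes the integral by at most $\|v'\|$, which bounds the $L^1$ distance between the Gaussian density and its translate. What remains is $F(s)$. So Lemma 1 applies with $\lambda=(1+\|h\|)\|R\|$. ∎

LEMMA 3. *If $K_1,\dots,K_p\subset K$ and $W\perp K$, then*
$$C_K:\bigvee_j\mathcal C(K_j\oplus W)\to\bigvee_j\mathcal C(K_j).$$

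PROOF. A total set in the domain is formed by the products $\phi\phi'g$ with $g=g_1\cdots g_p$. Here all factors are bounded by 1, and $\phi,\phi',g_j$ are measurable for $\mathcal G(K)$, $\mathcal G((K\oplus W)^\perp)$, $\mathcal A(K_j\oplus W)$ respectively. By (1), $A_K(\phi\phi'g)=\phi\,(E\phi')A_Kg$. In view of (2), it suffices to show that $A_Kg$ is measurable for $\bigvee_j\mathcal A(K_j)$. As $g$ is $\mathcal A(K\oplus W)$-measurable, $A_Kg$ is the limit of $M_Dg$ over $D\subset W$.

Fix a lifting $G$ of $A_Kg$, a standard integer $N$, and subspaces $D_j\perp K_j$. Choose $D\subset W$ and $D_j'\perp K_j\oplus W$ with
$$D_j\subset D\oplus D_j',\qquad\|A_Kg-M_Dg\|\le N^{-1/2}.$$
Take $\sigma(D_j'^\perp)$-measurable liftings $F_j$ of $g_j$. Replace the integral defining $M_D\prod_jF_j$ by an average over $N$ independent Gaussian points of $D$. The mean square error is at most $1/N$, so some choice of points $s^1,\dots,s^N$ achieves this bound. By transfer we get internal functions $F_j^a=F_j(s^a,\cdot)$, bounded by 1, such that
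$$\Big\|G-\frac1N\sum_{a=1}^N\prod_jF^a_j\Big\|\le3N^{-1/2},\qquad F_j^a\ \text{is}\ \sigma(D_j^\perp)\text{-measurable}.$$
By saturation, one family $(F^a_j)$ satisfies these conditions for all $D_j\perp K_j$ simultaneously. Then ${}^\circ F_j^a$ is $\mathcal A(K_j)$-measurable. Let $N\to\infty$. ∎

**2.3.** A *system of order* $r\ge2$ is a separated family $(B;Y_1,\dots,Y_r)$. Let $T_i$ be the sum $B+Y_1+\dots+Y_r$ with $Y_i$ left out, and $T_{ij}$ the sum with $Y_i$ and $Y_j$ left out. Put
$$\mathcal U_i=\bigvee_{j\ne i}\mathcal C(T_j),\qquad\mathcal L_i=\bigvee_{j\ne i}\mathcal C(T_{ij}).$$

THEOREM 3. *In every system, for every $i$,*
$$C_{T_i}:\mathcal U_i\to\mathcal L_i.\tag{3}$$
*Equivalently, $\mathcal C(T_i)$ and $\mathcal U_i$ are conditionally independent given $\mathcal L_i$.*

We shall first obtain (3) with the help of very accurate side information, and then withdraw that information piece by piece. The second stage is similar in spirit to the concatenation theorems of Tao and Ziegler [18], though it does not use them. Three lemmas are needed.

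LEMMA 4. *Let $r\ge3$ and suppose Theorem 3 holds in order $r-1$. If a system of order $r$ satisfies (3) for one $i$, it does so for all $i$.*

PROOF. We pass from $i=1$ to $i=2$. Let $g_j$ be bounded and $\mathcal C(T_j)$-measurable, with $E(g_2\mid\mathcal L_2)=0$. We must show that $E\prod_jg_j=0$.

By (3) for $i=1$, we may replace $g_1$ by $E(g_1\mid\mathcal L_1)$. By density, we may then take $g_1=\prod_{j\ge2}h_j$ with $h_j$ bounded and $\mathcal C(T_{1j})$-measurable. Absorb $h_j$ into $g_j$. This preserves $E(g_2\mid\mathcal L_2)=0$. Theorem 3 for $(B+Y_1;Y_2,\dots,Y_r)$ shows that $C_{T_2}\prod_{j\ge3}g_j$ is $\mathcal L_2$-measurable. Hence $E\prod_{j\ge2}g_j=0$. ∎

LEMMA 5. *If (3) holds for $i=1$, then $\mathcal U_1\cap\mathcal U_2$ equals*
$$\mathcal M=\mathcal C(T_{12})\vee\bigvee_{j\ge3}\mathcal C(T_j).$$

PROOF. We have $\mathcal L_1\subset\mathcal M\subset\mathcal U_1$ and $\mathcal U_2=\mathcal C(T_1)\vee\mathcal M$. Conditional independence gives $E(\cdot\mid\mathcal U_1):\mathcal C(T_1)\to\mathcal L_1$. Therefore $E(\cdot\mid\mathcal U_1):\mathcal U_2\to\mathcal M$, and the assertion follows. ∎

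For fixed $K_1,\dots,K_p\subset K$, put
$$\mathcal S(Z)=\bigvee_j\mathcal C(\operatorname{cl}(K_j+Z)).$$
Lemma 3 gives
$$C_{\operatorname{cl}(K+Z)}:\mathcal S(Z+W)\to\mathcal S(Z)\qquad\text{if }W\perp K+Z,\tag{4}$$
and in particular
$$\mathcal C(K)\cap\mathcal S(Z+W)\subset\mathcal S(Z)\qquad\text{if }W\perp K+Z.\tag{5}$$

LEMMA 6. *Let $K,Y$ be separated, and let the subspace $K^0\subset K$ contain the projection of $Y$ on $K$. There is $\delta>0$ with the following property. If $d:K^0\to(K+Y)^\perp$ is linear, $\|d\|\le\delta$ and $Z\supset(1+d)K^0$, then $C_K:\mathcal S(Y)\to\mathcal S(Z)$.*

PROOF. We may take $Z=(1+d)K^0$. Write $y=ay+ey$ for $y\in Y$, with $ay\in K^0$ and $ey\perp K$. By separation, $\|ey\|\ge c\|y\|$ for some $c>0$. Put $\delta=c/4$. Choose an operator $w$ from $Y$ into $(K+Y+dK^0)^\perp$ with
$$w^*w=\tfrac14e^*e-(da)^*(da).$$
This is possible because the right side is at least $3c^2/16$. The ranges of $a$, $da$, $e$, $w$ are mutually orthogonal. Define
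$$Z'=(a+da+\tfrac12e+w)Y,\qquad W=(\tfrac12e-da-w)Y,\qquad W'=(\tfrac12e+w)Y.$$
Since $w$ is bounded below, these subspaces are closed and $K,Z',Y$ are separated. The choice of $w$ gives $W\perp Z'$. Thus
$$Y\subset Z'+W,\quad W\perp K+Z';\qquad Z'\subset Z+W',\quad W'\perp K+Z.$$

Let $g\in L^2(\mathcal S(Y))$. By (4), $C_{K+Z'}g$ is $\mathcal S(Z')$-measurable. As $g$ is $\mathcal C(K+Y)$-measurable, Lemma 2 gives $C_{K+Z'}g=C_Kg$. Hence $C_Kg$ is measurable for $\mathcal S(Z+W')$ and, by (5), for $\mathcal S(Z)$. ∎

PROOF OF THEOREM 3. The case $r=2$ is Lemma 2. Let $r\ge3$, and assume the theorem in order $r-1$.

Replacing the $Y_j$ by their projections on $B^\perp$ gives a system with the same $T_i$ and $T_{ij}$. Call a system *$k$-orthogonal* if some $k$ of these projections are mutually orthogonal. Every system is 1-orthogonal, and Lemma 3 settles the $r$-orthogonal ones. We use downward induction on $k$.

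So assume the theorem for $(k+1)$-orthogonal systems of order $r$, where $1\le k<r$. Let all $Y_j$ be orthogonal to $B$, and let $Y_1,\dots,Y_k$ be mutually orthogonal. Put $K=T_r$ and $K_j=T_{rj}$ for $j<r$. Then $\mathcal U_r=\mathcal S(Y_r)$ and $\mathcal L_r=\mathcal S(0)$. Fix $g\in L^2(\mathcal U_r)$ and put $f=C_Kg$. By Lemma 4, it suffices to prove that $f$ is $\mathcal S(0)$-measurable.

Decompose $K^0=K\ominus B$ as $Q_0\oplus Q_1\oplus\dots\oplus Q_k$, with $Q_i=Y_i$ for $1\le i\le k$. Take $\delta$ from Lemma 6 for $Y=Y_r$, and take $N\ge2$ with $(N-1)^{-1/2}\le\delta$. Let $\mathbf e=N^{-1/2}(1,\dots,1)\in\mathbb R^N$. Embed $K^0\otimes\mathbb R^N$ isometrically in $H$ so that $x\otimes\mathbf e=x$ and $K^0\otimes\mathbf e^\perp$ is orthogonal to $K+Y_r$.

For $S\subset\{1,\dots,N\}$ write $Q_i[S]=Q_i\otimes\mathbb R^S$, and let $S^c$ be the complement of $S$. Fix $S_0=\{1\}$. We claim that, for all nonempty $S_1,\dots,S_k$,
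$$f\ \text{is}\ \mathcal S(Z)\text{-measurable, where}\quad Z=\bigoplus_{i=0}^kQ_i[S_i^c].\tag{6}$$

We prove (6) by induction on $|S_1|+\dots+|S_k|$. Suppose first that all $S_i$ are singletons. Then
$$\frac{\sqrt N}{N-1}\,1_{S_i^c}=\mathbf e+v_i,\qquad v_i\perp\mathbf e,\quad\|v_i\|=(N-1)^{-1/2}.$$
Define $dx=x\otimes v_i$ for $x\in Q_i$. We have $\|d\|\le\delta$ and $(1+d)K^0\subset Z$, so Lemma 6 gives (6).

Otherwise, split some $S_i$, $i\ge1$, into two nonempty parts $S',S''$. Put $U'=Q_i[S']$ and $U''=Q_i[S'']$. By the induction hypothesis, $f$ is measurable for both $\mathcal S(Z+U')$ and $\mathcal S(Z+U'')$. Consider
$$\big(B+Z;\ U',\ U'',\ (Y_j)_{j<r,\ j\ne i}\big).\tag{7}$$

This is a system of order $r$. To see it, let
$$V=(Q_i\otimes\mathbf e^\perp)\oplus\bigoplus_{h\ne i}Q_h[S_h^c].$$
Since $\mathbf e\notin\mathbb R^{S_h^c}$, the projection on $K^\perp$ is bounded below on $V$. Hence $B,Y_1,\dots,Y_{r-1},V$ are separated. Now use the equality of orthogonal sums $Y_i\oplus V=Z\oplus U'\oplus U''$.

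The system (7) is $(k+1)$-orthogonal. Indeed, $U'$ and $U''$ lie in $Q_i\otimes\mathbb R^N$ and are orthogonal to each other and to $B+Z$. For $j\le k$, $j\ne i$, the projection of $Y_j$ on $(B+Z)^\perp$ lies in $Q_j\otimes\mathbb R^N$.

Thus Lemma 5 applies to (7). The σ-algebras $\mathcal U_1$ and $\mathcal U_2$ of this system contain $\mathcal S(Z+U')$ and $\mathcal S(Z+U'')$ respectively. So $f$ is measurable for
$$\mathcal C(K_i+Z)\vee\bigvee_{j<r,\ j\ne i}\mathcal C(K_j+Z+U'+U'').\tag{8}$$
Put $W=Q_i\otimes(\mathbb R^{S_i}\cap\mathbf e^\perp)$. Then $W\perp K+Z$ and $U'+U''\subset Y_i+Z+W$. Since $Y_i\subset K_j$ for $j\ne i$, the σ-algebra (8) is contained in $\mathcal S(Z+W)$. Now (5) yields (6).

Finally, take $S_1=\dots=S_k=\{1,\dots,N\}$, so that $Z=Q_0[S_0^c]$. The projection on $K^\perp$ is bounded below on $Z$, so $(B;Y_1,\dots,Y_{r-1},Z)$ is a system. It is $(k+1)$-orthogonal, because $Z\perp B+Y_1+\dots+Y_k$. Therefore $C_K:\mathcal S(Z)\to\mathcal S(0)$. By (6), $f=C_Kf$ is $\mathcal S(0)$-measurable. ∎

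**3.1.** We return to problem (I). The next theorem says that, for separated Gaussian signals, limits of programs are mixtures of programs. Such closedness fails for general information structures [17].

THEOREM 4. *Let $\gamma=(\gamma_j)$ be centered, jointly Gaussian signals satisfying (i) for every finite $J$. Let the sets $I_t$ be finite, and let $\bar X$ be a compact metric space. Let $f^k(\gamma)=(f_t^k(\gamma_{I_t}))_t$, where the $f^k_t$ are Borel functions with values in $\bar X$. Then there are Borel functions $\psi_t$ with values in $\bar X$ and a subsequence along which*
$$E\,h(\gamma)c(f^k(\gamma))\to\int_0^1E\,h(\gamma)c(\psi(\gamma,u))\,du,\qquad\psi(\gamma,u)=(\psi_t(\gamma_{I_t},u))_t,\tag{9}$$
*for all integrable $h(\gamma)$ and all continuous $c$ on $\bar X^n$.*

PROOF. Realize $\gamma$ in $H$. For finite $J$ put
$$Y_J=\sum_{j\in J}Y_j,\qquad\mathcal A_J=\mathcal A(Y_J),\qquad\mathcal D_J=\mathcal G(Y_J)\vee\bigvee_{L\subsetneq J}\mathcal A_L.$$
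By separability, we can pass to a subsequence along which the left side of (9) converges for all $h$ and $c$. Take an infinite index $k$ of this subsequence, and let $\beta_t$ be the standard part of $f_t^k(\gamma_{I_t})$. It is $\mathcal A_{I_t}$-measurable. The limit equals $E\,h(\gamma)c(\beta)$ for bounded $h$, and hence for all $h$. It remains to represent the law of $(\gamma,\beta)$.

We first show that
$$\mathcal A_J\ \text{ and }\ \mathcal G\vee\bigvee_{L\not\supset J}\mathcal A_L\ \text{ are conditionally independent given }\mathcal D_J.\tag{10}$$
For $J=\emptyset$ this is (1). Otherwise take a finite $M\supset J$, and apply Theorem 3 to $(0;(Y_j)_{j\in J},Y_{M\setminus J})$ at its last index. This gives
$$C_{Y_J}:\ \mathcal G\vee\bigvee_{L\subset M,\ L\not\supset J}\mathcal A_L\ \to\ \mathcal D_J\vee\mathcal G(Y_J^\perp).$$
By (1), $A_{Y_J}:\mathcal D_J\vee\mathcal G(Y_J^\perp)\to\mathcal D_J$. Since $A_{Y_J}=A_{Y_J}C_{Y_J}$ and $M$ is arbitrary, (10) follows.

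Next choose, for each finite $J$, a sequence $\alpha_J$ of $\mathcal A_J$-measurable variables with values in $[0,1]$, with two properties. First, each $\beta_t$ is a Borel function of $\alpha_{I_t}$. Second, for each monomial $p$ in the coordinates of $\alpha_J$, the variable $E(p\mid\mathcal D_J)$ is a function of $\gamma_J$ and $(\alpha_L)_{L\subsetneq J}$.

To make this choice, start with families having the first property. Each $E(p\mid\mathcal D_J)$ depends on $\gamma_J$ and countably many variables from the $\mathcal A_L$, $L\subsetneq J$. Append these to the corresponding $\alpha_L$, and repeat countably many times.

Order the finite sets $J$ by the value of $\sum_{j\in J}2^j$. All proper subsets of $J$ precede $J$, and no set containing $J$ does. By (10), the conditional law of $\alpha_J$ given $\gamma$ and all preceding $\alpha_L$ depends only on $\gamma_J$ and $(\alpha_L)_{L\subsetneq J}$.

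Every probability kernel into a Borel space is realized by a measurable function of its argument and a uniform variable [9, Lemma 3.22]. So, taking uniform variables $u_J$ independent of each other and of $\gamma$, we can define recursively
$$\alpha'_J=\theta_J\big(\gamma_J,(\alpha'_L)_{L\subsetneq J},u_J\big)$$
in such a way that $(\gamma,\alpha')$ has the law of $(\gamma,\alpha)$. Generate all $u_J$ from one uniform variable $u$. By induction, $\alpha_J'$ is a Borel function of $(\gamma_J,u)$. The first property of $\alpha$ now gives the functions $\psi_t$. ∎

**3.2.** PROOF OF THEOREM 1. Subtracting $q$, assume $\varphi\ge0$. Embed $X$ homeomorphically as a Borel subset of a compact metric space $\bar X$, and put $\varphi=+\infty$ outside $X^n$. By (A), the extension is jointly measurable and lower semicontinuous in $x$.

Let $\xi^k$ be a minimizing sequence. By (C), $\xi_t^k=f^k_t(\eta_{I_t})$ a.s. on $\Omega\times[0,1]$ for some Borel functions $f_t^k$. Take the subsequence and the function $\psi$ of Theorem 4. We claim that
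$$E\chi(\xi^k,\omega)\to\int_0^1E\chi(\psi(\eta,u),\omega)\,du\tag{11}$$
for every bounded $\chi(x,\omega)$ which is continuous in $x\in\bar X^n$ and measurable in $\omega$ for the completion of $\mathcal F$.

As an element of $L^1(P;C(\bar X^n))$, such a function is a limit of finite sums of terms $1_\Gamma(\omega)c(x)$, with $c$ depending on finitely many coordinates. For one such term, let $J$ be the union of the corresponding sets $I_t$. Let $h$ be $P(\Gamma\mid\eta_J=\cdot)$ multiplied by the density in (ii). Then (11) is exactly (9). This proves the claim.

For a metric $\varrho$ on $\bar X^n$, put
$$\chi_N(x,\omega)=\inf_{x'}\{\min(\varphi(x',\omega),N)+N\varrho(x,x')\}.$$
These functions are bounded, Lipschitz in $x$, and increase to $\varphi$. They are measurable in $\omega$ for the completion, because the projection of a jointly measurable set along a Polish space is universally measurable (see [4, §2.2]). By (11) and monotone convergence,
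$$\int_0^1E\varphi(\psi(\eta,u),\omega)\,du\le\inf\Phi<\infty.\tag{12}$$

Replace the values of each $\psi_t$ lying outside $X$ by a fixed point of $X$. This does not increase the integrand. For each $t$ take an $\mathcal F_t\times\mathcal B_{[0,1]}$-measurable version of $\eta_{I_t}$, and put
$$\xi_t^{s,u}(\omega)=\psi_t(\eta_{I_t}(\omega,s),u).$$
Every $\xi^{s,u}$ is a program, so $\Phi(\xi^{s,u})\ge\inf\Phi$. By (12) and Fubini's theorem, equality holds for almost all $(s,u)\in[0,1]^2$. ∎

PROOF OF THEOREM 2. Clearly (a) implies (b).

Assume (b), and let $\zeta$ belong to the closure $L$ of $\sum_{t\in T}L_t$. Let $X$ be the unit circle in $\mathbb C$, and put
$$\varphi(x,\omega)=\Big|\prod_{t\in T}x_t-e^{i\zeta(\omega)}\Big|^2.$$
The programs $\xi_t=e^{il_t}$, $l_t\in L_t$, show that $\inf\Phi=0$. So some program satisfies $\prod_{t\in T}\xi_t=e^{i\zeta}$ a.s.

For $h\in L$, let $\tau_h$ be the Cameron–Martin shift. It sends $F(g_1,g_2,\dots)$, where $g_j\in L$, to $F(g_1+\langle g_1,h\rangle,g_2+\langle g_2,h\rangle,\dots)$. It is well defined on equivalence classes, and $\tau_hF\to F$ in probability as $\|h\|\to0$ [8, Ch. 14]. If $\pi_t$ is the projection on $L_t$, then $\tau_h\xi_t=\tau_{\pi_th}\xi_t$. Hence
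$$\prod_{t\in T}\tau_{\pi_th}\xi_t=e^{i\langle\zeta,h\rangle}e^{i\zeta}.\tag{13}$$

It follows that $|\langle\zeta,h\rangle|\le\lambda(\sum_{t\in T}\|\pi_th\|^2)^{1/2}$ on $L$ for some $\lambda$. Otherwise, by scaling, there would be $h_k$ with $e^{i\langle\zeta,h_k\rangle}=-1$ and $\pi_th_k\to0$ for all $t\in T$, and (13) would give $e^{i\zeta}=-e^{i\zeta}$. By the Hahn–Banach and Riesz theorems, there are $l_t\in L_t$ with $\langle\zeta,h\rangle=\sum_{t\in T}\langle l_t,\pi_th\rangle$ for all $h\in L$. Thus $\zeta=\sum_{t\in T}l_t$, which proves (c).

Now assume (c) and distributivity. The lattice generated by the $L_t$ and $0$ is finite and distributive. Its elements are intersections of sums of the $L_t$, so they are closed. For each nonzero join-irreducible element $A$, let $A_-$ be the sum of the elements properly contained in $A$, and put $Y_A=A\ominus A_-$. By induction, every element $L$ of the lattice equals $\sum_{A\subset L}Y_A$.

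The sum of all $Y_A$ is direct. Indeed, suppose $\sum y_A=0$ with $y_A\in Y_A$, and let $A$ be maximal among the elements with $y_A\ne0$. Then
$$y_A\in A\cap\sum_{A'\not\supset A}A'=\sum_{A'\not\supset A}(A\cap A')\subset A_-,$$
a contradiction. The sum equals $L_1+\dots+L_n$, so it is closed, and the $Y_A$ are separated. Taking an orthonormal basis of each $Y_A$ as a signal, we obtain (C). Theorem 1 gives (a). ∎

We do not know whether (c) implies (a) without distributivity.

**References**

[1] Albeverio, S., Fenstad, J. E., Høegh-Krohn, R. and Lindstrøm, T. (1986). *Nonstandard Methods in Stochastic Analysis and Mathematical Physics.* Academic Press.

[2] Birkhoff, G. (1967). *Lattice Theory*, 3rd ed. American Mathematical Society.

[3] Elek, G. and Szegedy, B. (2012). A measure-theoretic approach to the theory of dense hypergraphs. *Adv. Math.* **231** 1731–1772.

[4] Evstigneev, I. V. (1976). Measurable selection and dynamic programming. *Math. Oper. Res.* **1** 267–272.

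[5] Ghazi, B., Kamath, P. and Sudan, M. (2016). Decidability of non-interactive simulation of joint distributions. arXiv:1607.04322.

[6] Gupta, A., Yüksel, S., Başar, T. and Langbort, C. (2015). On the existence of optimal policies for a class of static and sequential dynamic teams. *SIAM J. Control Optim.* **53**; arXiv:1404.1404.

[7] Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

[8] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

[9] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

[10] Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

[11] Milgrom, P. R. and Weber, R. J. (1985). Distributional strategies for games with incomplete information. *Math. Oper. Res.* **10** 619–632.

[12] Pennanen, T. and Perkkiö, A.-P. (2022). Dynamic programming in convex stochastic optimization. Preprint, Optimization Online.

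[13] Pennanen, T., Perkkiö, A.-P. and Rásonyi, M. (2017). Existence of solutions in non-convex dynamic programming and optimal investment. *Math. Financ. Econ.* **11** 173–188.

[14] Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* **139** 3921–3927.

[15] Saldi, N. (2017). A topology for team policies and existence of optimal team policies in stochastic team theory. arXiv:1711.00639.

[16] Saldi, N. (2023). Common information approach for static team problems with Polish spaces and existence of optimal policies. arXiv:2309.07571.

[17] Saldi, N. and Yüksel, S. (2020). Geometry of information structures, strategic measures and associated control topologies. arXiv:2010.07377.

[18] Tao, T. and Ziegler, T. (2016). Concatenation theorems for anti-Gowers-uniform functions and Host–Kra characteristic factors. *Discrete Analysis*, Paper 13.

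[19] Yüksel, S. (2020). A universal dynamic program and refined existence results for decentralized stochastic control. *SIAM J. Control Optim.* **58**; arXiv:1803.05811.
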